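# Absolute-value block α-circulant preconditioning without commuting blocks: a sharp exponent for block bidiagonal systems and a square-root-free alternative

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Lin, Hon and Wu proved that their absolute-value block $\alpha$-circulant (ABAC) preconditioner gives MINRES a size-independent convergence rate on symmetrized block lower triangular Toeplitz (BLTT) systems. They assume symmetric, commuting blocks, diagonal dominance, and a sufficiently small, matrix-dependent $\alpha$. We study what remains when commutativity is dropped and $\alpha$ is fixed. For every $\alpha\in(0,1]$ and $q<2/3$, we construct diagonally dominant block bidiagonal systems, with $M\times M$ blocks and a fixed number $N=N(\alpha,q)$ of time steps, on which the method needs more than $M^q$ iterations for all large $M$. The exponent is sharp: for fixed $N$, $\alpha<1$ and tolerance, $O(M^{2/3})$ iterations suffice for all such systems. We then construct a positive definite $\alpha$-circulant preconditioner that uses no matrix square root. For every diagonally dominant BLTT system with symmetric blocks and even $N$, its preconditioned eigenvalues lie within $(1+1/t)\alpha/(1-\alpha)$ of $\pm1$, where $t>0$ is a free parameter. No absolute value of the underlying $\alpha$-circulant approximation can guarantee a radius below $\alpha/(1-\alpha)$.

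## 1 Introduction

We are concerned with the BLTT system

$$
\mathcal A\mathbf u=\mathbf f,\qquad 
\mathcal A=\begin{bmatrix}A_0\\ A_1&A_0\\ \vdots&\ddots&\ddots\\ A_{N-1}&\cdots&A_1&A_0\end{bmatrix},\tag{1}
$$

where $N\ge2$ and the blocks $A_k\in\mathbb R^{M\times M}$ are symmetric. Such a system collects $N$ time steps of a discretized evolutionary equation. One-step schemes give block bidiagonal matrices, and equations with memory give dense ones.

Pestana and Wathen [14] observed that reversing the rows of a Toeplitz system makes it symmetric, so that MINRES applies. McDonald, Pestana and Wathen [10] carried this over to (1), using the absolute value of a block circulant matrix as preconditioner. In the bidiagonal case, their low-rank argument bounds the iteration number by a multiple of $M$.

To remove the dependence on $M$, Lin and Hon [8] (for wave equations) and Li, Lin, Hon and Wu [7] (for dense BLTT systems) introduced the ABAC preconditioner $\mathcal P_\alpha=(\mathcal C_\alpha^{1/2})^*\mathcal C_\alpha^{1/2}$. Here $\mathcal C_\alpha$ is the block $\alpha$-circulant approximation of $\mathcal A$. The main theorem of [7] gives a rate independent of $M$ and $N$ under three conditions:

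- the blocks commute;
- $A_0-\sum_{k\ge1}|A_k|\succeq c_0I$ for some $c_0>0$;
- $\alpha$ lies below a threshold that depends on $\|A_0\|_2$, $c_0$ and $\mathcal A^{1/2}$.

The experiments in [7] use a single value of $\alpha$ on all grids. The recent GMRES theory of Lin, Li and Hon [9] covers noncommuting blocks, but its thresholds for $\alpha$ also depend on the matrix. Mesh-independent preconditioners for other symmetric formulations of parabolic problems are given in [3, 13].

It is therefore natural to ask whether diagonal dominance alone makes the ABAC preconditioner robust for a fixed $\alpha$. We show that it does not, and we measure the failure for block bidiagonal systems. For every fixed $\alpha\in(0,1]$, the iteration number can grow like a positive power of $M$, already for $N=4$ and $|A_1|\preceq\frac12A_0$. For fixed $\alpha<1$, the smallest exponent that bounds this growth for every fixed $N$ is exactly $2/3$. When $N$ is of order $\log^2M$, the threshold for uniform clustering at $\pm1$ is $\alpha=M^{-1/2}$, up to arbitrarily small powers of $M$.

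Our examples are algebraic and strongly graded, and they do not come from a standard mesh. Their form, a geometric diagonal scaling on both sides of a Toeplitz-like matrix, is taken from McIntosh's counterexample to the abstract Kato square root conjecture [11]; see also [1]. We identify the limit of the square root under strong grading. This turns the failure of Kato's estimate into explicit eigenvalues of the preconditioned matrix.

The failure can be avoided by giving up the square root. Cutting the time interval in half turns the symmetrized matrix into a saddle point matrix. From this form we obtain a preconditioner with cluster radius $O(\alpha)$ for all diagonally dominant BLTT systems with symmetric blocks and even $N$. The constant is absolute, and the blocks need not commute.

The paper proceeds as follows. Section 2 recalls the symmetrization and the ABAC preconditioner. Section 3 proves the lower and upper bounds. Section 4 derives and analyzes the square-root-free preconditioner, and Section 5 concludes. All results refer to exact arithmetic.

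## 2 Symmetrization of the BLTT system and the ABAC preconditioner

We write $\Sigma(\cdot)$ for the spectrum and $\preceq$ for the Loewner order. Further, $\Re F=(F+F^*)/2$, $\Im F=(F-F^*)/(2\mathbf i)$ and $\|x\|_P=(x^*Px)^{1/2}$. Matrix square roots are principal, that is, their spectrum lies in the open right half-plane.

Let $Y_N$ be the $N\times N$ anti-identity matrix and $\mathcal Y=Y_N\otimes I_M$. Then (1) is equivalent to the symmetric system

$$
\mathcal Y\mathcal A\mathbf u=\mathcal Y\mathbf f.\tag{2}
$$

**Assumption 1.** There are symmetric matrices $S_1,\dots,S_{N-1}$ and a number $c_0>0$ such that

$$
-S_k\preceq A_k\preceq S_k\quad(1\le k\le N-1),\qquad A_0-\sum_{k=1}^{N-1}S_k\succeq c_0I .
$$

**Remark 1.** The choice $S_k=|A_k|$ gives the dominance condition of [7]. If $A_k=0$ for $k\ge2$, then Assumption 1 is equivalent to $-A_0\prec A_1\prec A_0$.

For $\alpha\in(0,1]$, define $Z_\alpha\in\mathbb R^{N\times N}$ by $Z_\alpha e_j=e_{j+1}$ for $j<N$ and $Z_\alpha e_N=\alpha e_1$. Put

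$$
\mathcal C_\alpha=\sum_{k=0}^{N-1}Z_\alpha^k\otimes A_k,\qquad a(z)=\sum_{k=0}^{N-1}z^kA_k .
$$

Assumption 1 gives $\Re a(z)\succ0$ for $|z|\le1$. The vectors $v_z=(z^{-j})_{j=1}^N$ with $z^N=\alpha$ form a basis, and $Z_\alpha v_z=zv_z$. Hence $\mathcal C_\alpha$ is similar to the direct sum of the corresponding matrices $a(z)$. In particular, its square root exists, and

$$
\mathcal C_\alpha^{-1/2}(v_z\otimes x)=v_z\otimes a(z)^{-1/2}x\qquad(z^N=\alpha).\tag{3}
$$

The ABAC preconditioner is $\mathcal P_\alpha=(\mathcal C_\alpha^{1/2})^*\mathcal C_\alpha^{1/2}$.

Let $\mathcal P$ be any symmetric positive definite (SPD) preconditioner, and let $\hat{\mathbf r}_k=\mathcal P^{-1}\mathcal Y(\mathbf f-\mathcal A\mathbf u_k)$ be the $k$th preconditioned MINRES residual for (2). Then

$$
\hat{\mathbf r}_k=\psi(\mathcal P^{-1}\mathcal Y\mathcal A)\hat{\mathbf r}_0,
$$

where $\psi$ minimizes $\|\hat{\mathbf r}_k\|_{\mathcal P}$ among real polynomials of degree at most $k$ with $\psi(0)=1$. We use the standard Chebyshev estimate.

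**Lemma 1** (see [4]). *For $0<b_1<b_2$ and an integer $l\ge0$, there is a polynomial $\psi$ of degree $2l$ with $\psi(0)=1$ and*

$$
|\psi(x)|\le2\Big(\frac{b_2-b_1}{b_2+b_1}\Big)^l\qquad(b_1\le|x|\le b_2).
$$

## 3 Convergence analysis of the ABAC preconditioner for noncommuting blocks

In this section $\mathcal A$ is block bidiagonal. A *pair* means Hermitian matrices $(A_0,A_1)$ with $-A_0\prec A_1\prec A_0$. The definitions above apply equally to complex pairs. The *spectrum of the pair* is $\Sigma(\mathcal P_\alpha^{-1}\mathcal Y\mathcal A)$. For $0<\eta<1$, a pair is *$\eta$-dominant* if $|A_1|\preceq\eta A_0$.

### 3.1 Properties of the preconditioned matrix and of the square root

For a pair, put

$$
T=-A_0^{-1/2}A_1A_0^{-1/2},\qquad V=A_0^{1/2}(e_N^{\rm T}\otimes I)\,\mathcal C_\alpha^{-1/2}.
$$

Then $T$ is Hermitian and $\|T\|_2<1$. By (3),

$$
V(v_z\otimes x)=\alpha^{-1}A_0^{1/2}a(z)^{-1/2}x\qquad(z^N=\alpha).\tag{4}
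$$

**Lemma 2.** *The matrix $\mathcal P_\alpha^{-1}\mathcal Y\mathcal A$ is similar to the Hermitian matrix $\mathcal G=\mathcal Y+\alpha V^*TV$, and*

$$
\mathcal G^{-1}=\mathcal Y-\alpha\,\mathcal YV^*T(I-\alpha T^N)V\mathcal Y .
$$

*Proof.* Let $\mathcal R=\mathcal C_\alpha^{1/2}$. From $\mathcal Y\mathcal C_\alpha\mathcal Y=\mathcal C_\alpha^*$ we get $\mathcal Y\mathcal R\mathcal Y=\mathcal R^*$, and thus $\mathcal R^{-*}\mathcal Y\mathcal C_\alpha\mathcal R^{-1}=\mathcal Y$, as in [7, 8]. Since $\mathcal Y\mathcal A=\mathcal Y\mathcal C_\alpha-\alpha e_Ne_N^{\rm T}\otimes A_1$,

$$
\mathcal R(\mathcal P_\alpha^{-1}\mathcal Y\mathcal A)\mathcal R^{-1}=\mathcal R^{-*}\mathcal Y\mathcal A\mathcal R^{-1}=\mathcal G .
$$

Next, $V\mathcal YV^*=A_0^{1/2}(e_N^{\rm T}\otimes I)\mathcal C_\alpha^{-1}(e_1\otimes I)A_0^{1/2}$ is the $(N,1)$ block of $(I-Z_\alpha\otimes T)^{-1}$. By the Neumann series, it equals $T^{N-1}(I-\alpha T^N)^{-1}$. Therefore $(I+\alpha V\mathcal YV^*T)^{-1}=I-\alpha T^N$, and the Woodbury formula gives $\mathcal G^{-1}$. ∎

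**Lemma 3.**

(a) *Multiplying a pair by $c>0$ multiplies $\mathcal P_\alpha$ by $c$ and leaves $\mathcal P_\alpha^{-1}\mathcal Y\mathcal A$ unchanged.*

(b) *For a direct sum of pairs, $\mathcal P_\alpha$ and $\mathcal Y\mathcal A$ are the corresponding direct sums, up to a common permutation.*

(c) *For even $N$, replacing $A_1$ by $-A_1$ negates the spectrum of the pair.*

(d) *The spectrum of an $\eta$-dominant pair of size $m$ is contained in that of a real $\eta$-dominant pair of size $2m$.*

*Proof.* Parts (a) and (b) follow from the definitions.

For (c), conjugate by $\operatorname{diag}((-1)^j)\otimes I$. As $N$ is even, this changes $A_1$ to $-A_1$ in $\mathcal A$ and $\mathcal C_\alpha$, hence also in $\mathcal P_\alpha$. It changes $\mathcal Y$ to $-\mathcal Y$.

For (d), replace each block $H=H'+\mathbf iH''$, with $H'$ and $H''$ real, by the real symmetric matrix $\left[\begin{smallmatrix}H'&-H''\\H''&H'\end{smallmatrix}\right]$. One unitary matrix, independent of $H$, transforms this into $H\oplus\overline H$. A simultaneous unitary similarity preserves both the dominance and the spectrum of a pair, so (b) applies. ∎

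The next lemma shows that, under strong grading, the square root becomes an LU factorization.

**Lemma 4.** *Let $F=LU\in\mathbb C^{m\times m}$ with $\Re F\succ0$. Suppose that $L$ is lower triangular, $U$ is upper triangular, and both have the diagonal $\xi_1,\dots,\xi_m$ with $\Re\xi_j>0$. Let $D_\varepsilon=\operatorname{diag}(\varepsilon^j)_{j=1}^m$. Then*

$$
(D_\varepsilon FD_\varepsilon)^{1/2}D_\varepsilon^{-1}\to U\qquad(\varepsilon\downarrow0).
$$

*Proof.* For $\Xi\in\mathbb C^{m\times m}$, define

$$
L_\varepsilon(\Xi)=\big[\varepsilon^{\max(k-j,0)}\Xi_{jk}\big]_{j,k},\qquad U_\varepsilon(\Xi)=\big[\varepsilon^{\max(j-k,0)}\Xi_{jk}\big]_{j,k}.
$$

These matrices are polynomial in $(\varepsilon,\Xi)$ and satisfy $D_\varepsilon L_\varepsilon(\Xi)=U_\varepsilon(\Xi)D_\varepsilon$. At $\varepsilon=0$ they are the lower and upper triangular parts of $\Xi$, each including the diagonal. Hence the equation

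$$
L_\varepsilon(\Xi)\,U_\varepsilon(\Xi)=F\tag{5}
$$

has the solution $\Xi_0=L+U-\operatorname{diag}(\xi_j)$ at $\varepsilon=0$.

The derivative in $\Xi$ at this point is $\dot\Xi\mapsto\dot LU+L\dot U$, where $\dot L=L_0(\dot\Xi)$ and $\dot U=U_0(\dot\Xi)$. If $\dot LU+L\dot U=0$, then $L^{-1}\dot L=-\dot UU^{-1}$ is both lower and upper triangular. Its $j$th diagonal entry is $\dot\Xi_{jj}/\xi_j=-\dot\Xi_{jj}/\xi_j$, so the matrix vanishes and $\dot\Xi=0$. By the implicit function theorem, (5) has solutions $\Xi_\varepsilon\to\Xi_0$.

Put $R_\varepsilon=U_\varepsilon(\Xi_\varepsilon)D_\varepsilon=D_\varepsilon L_\varepsilon(\Xi_\varepsilon)$. Then $R_\varepsilon^2=D_\varepsilon FD_\varepsilon$ and $R_\varepsilon D_\varepsilon^{-1}\to U$. It remains to show that $R_\varepsilon$ is the principal root.

Fix $j$, and divide the $k$th column of $\varepsilon^j\lambda I-R_\varepsilon$ by $\varepsilon^{\min(j,k)}$. This column tends to $-Ue_k$ if $k<j$, to $\lambda e_j-Ue_j$ if $k=j$, and to $\lambda e_k$ if $k>j$. The determinant of the rescaled matrix therefore converges, locally uniformly in $\lambda$, to

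$$
(\lambda-\xi_j)\,\lambda^{m-j}\prod_{k<j}(-\xi_k).
$$

By Hurwitz's theorem, $R_\varepsilon$ has an eigenvalue $\varepsilon^j(\xi_j+o(1))$. For small $\varepsilon$, these $m$ eigenvalues are distinct and have positive real parts. ∎

We apply Lemma 4 to sections of the Wiener–Hopf factors of a pure Fisher–Hartwig jump symbol; see [2].

**Lemma 5.** *Let $0<\beta<1/2$, let $J$ be the $m\times m$ lower shift matrix, and let $F_0=(I-J)^{-\beta}(I-J^{\rm T})^{\beta}$. Every unit vector $x\in\mathbb C^m$ satisfies*

$$
|\arg x^*F_0x|\le\pi\beta,\qquad |x^*F_0x|\ge\cos\pi\beta .
$$

*Moreover, $\|(I-J^{\rm T})^{-\beta}\|_2\ge(m/2)^\beta$.*

*Proof.* Let $J_\infty$ be the unilateral shift on $\ell^2$, and let $0<r<1$. Then $\Phi=(I-rJ_\infty^*)^{-\beta}(I-rJ_\infty)^\beta$ is the Toeplitz operator with symbol $\exp(2\mathbf i\beta\arg(1-r\zeta))$, $|\zeta|=1$. This symbol has modulus one and argument in $[-\pi\beta,\pi\beta]$. So $\|\Phi\|\le1$, and for $y\ne0$ the number $y^*\Phi y$ lies in the same sector and has real part at least $\|y\|^2\cos\pi\beta$.

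Write a unit vector $x\in\ell^2$ as $x=\Phi y$. Then $\|y\|\ge1$ and $x^*\Phi^{-1}x=\overline{y^*\Phi y}$. Thus the two displayed bounds hold for

$$
\Phi^{-1}=(I-rJ_\infty)^{-\beta}(I-rJ_\infty^*)^\beta .
$$

The first factor is lower triangular, so the leading $m\times m$ section of this product is $(I-rJ)^{-\beta}(I-rJ^{\rm T})^\beta$. Letting $r\uparrow1$ proves the bounds for $F_0$.

Finally, let $\mathbf 1$ be the vector of ones. The number $\mathbf 1^{\rm T}(I-J^{\rm T})^{-\beta}\mathbf 1$ is the coefficient of $\zeta^{m-1}$ in $(1-\zeta)^{-\beta-2}$. Hence

$$
\|(I-J^{\rm T})^{-\beta}\|_2\ge\frac1m\prod_{j=1}^{m-1}\frac{j+1+\beta}{j}=\prod_{j=2}^m\Big(1+\frac\beta j\Big)\ge\prod_{j=2}^m\Big(1+\frac1j\Big)^\beta\ge\Big(\frac m2\Big)^\beta .\qquad∎
$$

### 3.2 A lower bound for the iteration number

Let $N\ge4$ be even, $\alpha\in(0,1]$ and $\eta\in(0,1)$. Define

$$
\phi=\phi(N,\alpha,\eta)=\max_{z^N=\alpha}\arg(1-\eta z)\in(0,\pi/2).\tag{6}
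$$

For $0<\beta<\phi/(2\pi)$, put

$$
\gamma=\cos(\pi\beta)\sin(\phi/2-\pi\beta)>0,\qquad p=\frac1{2\beta}>2 .
$$

**Lemma 6.** *For every $m\ge1$, there is a pair of size $m$ with $0\preceq-A_1\preceq\eta A_0$ and*

$$
\alpha\|V^*TV\|_2\ge\frac{\alpha\gamma}{2N}\,m^{2\beta}.
$$

*Proof.* Let $z$ attain the maximum in (6). Put $w=1-\eta z$ and $F=e^{\mathbf i\phi/2}F_0$. By Lemma 5, the numerical range of $F$ lies in the open cone spanned by $1$ and $w$, and $\Im F\succeq\gamma I$.

Write $F=E_1+wE_2$ with Hermitian $E_1$ and $E_2$, so that $E_2=\Im F/\Im w$. The cone condition gives $E_1,E_2\succ0$. Since $0<\Im w\le\eta$, we also have $\eta E_2\succeq\gamma I$. Set

$$
A_0=D_\varepsilon(E_1+E_2)D_\varepsilon,\qquad A_1=-\eta D_\varepsilon E_2D_\varepsilon .
$$

Then $\gamma D_\varepsilon^2\preceq-A_1\preceq\eta A_0$ and $a(z)=D_\varepsilon FD_\varepsilon$.

Test $V^*TV$ on the vectors $v_z\otimes x$. By (4) and $\|v_z\|_2^2\le N\alpha^{-2}$,

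$$
\|V^*TV\|_2\ge\frac\gamma N\,\|D_\varepsilon a(z)^{-1/2}\|_2^2 .
$$

Lemma 4 applies with $L=e^{\mathbf i\phi/4}(I-J)^{-\beta}$ and $U=e^{\mathbf i\phi/4}(I-J^{\rm T})^\beta$. It gives $D_\varepsilon a(z)^{-1/2}\to U^{-1}$. By Lemma 5, $\|U^{-1}\|_2^2\ge(m/2)^{2\beta}>m^{2\beta}/2$. Any sufficiently small $\varepsilon$ therefore works. ∎

Any nonzero eigenvalue can now be prescribed, at a known cost in block size.

**Lemma 7.** *There is a constant $c_1=c_1(N,\alpha,\eta,\beta)$ such that every real $x\neq0$ lies in the spectrum of a real $\eta$-dominant pair of size at most $c_1(|x|^p+|x|^{-p})$.*

*Proof.* Let $\sigma=\max(|x|,|x|^{-1})$. Take the pair of Lemma 6 with

$$
m=\Big\lceil\Big(\frac{4N\sigma}{(1-\eta)\alpha\gamma}\Big)^p\Big\rceil .
$$

Then $2m\le c_1\sigma^p$ for a suitable $c_1$, and $s=\alpha\|V^*TV\|_2$ satisfies $(1-\eta)s\ge2\sigma$. Since $0\preceq T\preceq\eta I$, we have $T(I-\alpha T^N)\succeq(1-\eta)T\succeq0$. Lemma 2 yields

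$$
\lambda_{\max}(\mathcal G)\ge s-1\ge\sigma,\qquad\lambda_{\min}(\mathcal G^{-1})\le1-(1-\eta)s\le-\sigma .
$$

Consider the $\eta$-dominant pairs $(A_0,\theta A_1)$, $0\le\theta\le1$. Their matrices $\mathcal G$ and $\mathcal G^{-1}$ are continuous in $\theta$, and both equal $\mathcal Y$ at $\theta=0$. By the intermediate value theorem, one of these pairs has $\sigma$ in its spectrum, and one has $-1/\sigma$. Lemma 3(c) supplies $-\sigma$ and $1/\sigma$, and Lemma 3(d) makes the pairs real. ∎

**Theorem 1.** *Let $N\ge4$ be even, $\alpha\in(0,1]$ and $\eta\in(0,1)$. With $\phi$ as in (6), let*

$$
0<q<\frac{2\phi}{\pi+\phi}.
$$

*For every sufficiently large $M$, there is a block bidiagonal system (1) with real symmetric $M\times M$ blocks satisfying*

$$
|A_1|\preceq\eta A_0,\qquad A_0-|A_1|\succeq I,
$$

*on which MINRES with preconditioner $\mathcal P_\alpha$ and $\mathbf u_0=0$ gives*

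$$
\|\hat{\mathbf r}_k\|\ge\tfrac15\|\hat{\mathbf r}_0\|>0\qquad\text{for all }k\le M^q .
$$

*This holds both in the norm $\|\cdot\|_{\mathcal P_\alpha}$ and in the Euclidean norm.*

*Proof.* Choose $\beta<\phi/(2\pi)$ such that $q<2/(p+1)$. This is possible because $2/(p+1)\to2\phi/(\pi+\phi)$ as $\beta\uparrow\phi/(2\pi)$. Let $l=\lceil M^q\rceil\ge2$, $b_1=l^{-(p+1)/(2p)}$ and $b_2=lb_1$. Define

$$
x_i=\Big(b_1^2\cos^2\frac{i\pi}{2l}+b_2^2\sin^2\frac{i\pi}{2l}\Big)^{1/2},\qquad0\le i\le l .
$$

The numbers $x_i^2$ are the extreme points of the Chebyshev polynomial of degree $l$ on $[b_1^2,b_2^2]$. Since $\sin(i\pi/2l)\ge i/l$, we have $b_1\max(1,i)\le x_i\le b_2$.

For each of the numbers $\pm x_i$, take a pair from Lemma 7. As $p>2$, the total size of these pairs is at most

$$
2c_1\Big[(l+1)b_2^p+b_1^{-p}\Big(1+\sum_{i\ge1}i^{-p}\Big)\Big]\le10c_1l^{(p+1)/2},
$$

which is at most $M$ when $M$ is large. Form their direct sum, and pad it to size $M$ with the pair $(I,0)$.

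By Lemma 3(b), $\mathcal P_\alpha^{-1}\mathcal Y\mathcal A$ has real unit eigenvectors $\mathbf w_i^\pm$ for the eigenvalues $\pm x_i$, each supported in its own summand. They are orthogonal in both inner products. By Lemma 3(a), we can rescale the summands so that all the norms $\|\mathbf w_i^\pm\|_{\mathcal P_\alpha}$ have a common value. If this value is large enough, then $A_0-|A_1|\succeq(1-\eta)A_0\succeq I$ on these summands. The two norms in the statement are now proportional on the span of the $\mathbf w_i^\pm$.

We choose the right-hand side by the classical argument for the sharpness of Chebyshev bounds; cf. [6]. Let $\ell_0,\dots,\ell_l$ be the Lagrange polynomials for the nodes $x_i^2$. Put $\omega_i=|\ell_i(0)|$ and $\Omega=\sum_i\omega_i$, and take

$$
\hat{\mathbf r}_0=\sum_i\sqrt{\omega_i}\,(\mathbf w_i^++\mathbf w_i^-),\qquad\mathbf f=\mathcal Y\mathcal P_\alpha\hat{\mathbf r}_0 .
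$$

Let $\psi$ have degree at most $2l+1$ with $\psi(0)=1$, and write its even part as $g(x^2)$, where $\deg g\le l$. By interpolation and the Cauchy–Schwarz inequality,

$$
1=g(0)^2\le\Omega\sum_i\omega_i\,g(x_i^2)^2 .
$$

Since $\psi(x)^2+\psi(-x)^2\ge2g(x^2)^2$, it follows that

$$
\frac{\|\psi(\mathcal P_\alpha^{-1}\mathcal Y\mathcal A)\hat{\mathbf r}_0\|^2}{\|\hat{\mathbf r}_0\|^2}\ge\frac1\Omega\sum_i\omega_i\,g(x_i^2)^2\ge\frac1{\Omega^2}.
$$

The signs of the $\ell_i(0)$ alternate, so $\Omega$ is the modulus at $0$ of the Chebyshev polynomial above. Thus

$$
\Omega=\cosh\Big(l\log\frac{l+1}{l-1}\Big)\le\cosh(\log9)<5 .\qquad∎
$$

**Remark 2.** The examples satisfy the dominance condition of [7] with $c_0=1$, but their blocks do not commute. Each is the Crank–Nicolson matrix, with step $\tau$, of a system $\mathsf Mu'+\mathsf Ku=f$ with SPD matrices $\mathsf M=\tau(A_0-A_1)/2$ and $\mathsf K=A_0+A_1$. The blocks are very ill conditioned, and no bound on their condition numbers is claimed. Two blocks can be made to commute by a congruence, as in [9]. That yields a different preconditioner, and it is in general impossible for three or more blocks.

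### 3.3 A matching upper bound

The next proof is a matrix version of a classical argument for analytic functions with values in a sector, in which one takes the real part of a power [15].

**Lemma 8.** *For a pair of size $M$ and $|z|<1$, the matrix $R=a(z)^{1/2}$ satisfies*

$$
\|R^{-*}A_0R^{-1}\|_F\le\frac{\sqrt M}{1-|z|}.
$$

*Proof.* The matrix $H=R+R^*$ solves $RH+HR^*=2\Re a(z)+2RR^*\succ0$. Lyapunov's theorem gives $H\succ0$.

Let $Q=R^{-*}a(z)R^{-1}=R^{-*}R$. If $Qx=\lambda x$ with $x\ne0$, then $x^*Rx=\lambda\,\overline{x^*Rx}$ and $x^*Rx\ne0$. Hence $|\lambda|=1$, and so $|\operatorname{tr}Q^2|\le M$.

On the other hand, $Q=(1+z)E_++(1-z)E_-$, where $E_\pm=\frac12R^{-*}(A_0\pm A_1)R^{-1}\succeq0$. Therefore

$$
\frac{\operatorname{tr}Q^2}{1-z^2}=\frac{1+z}{1-z}\operatorname{tr}E_+^2+2\operatorname{tr}E_+E_-+\frac{1-z}{1+z}\operatorname{tr}E_-^2 .
$$

The three traces on the right are nonnegative, and $\Re\frac{1\pm z}{1\mp z}\ge\frac{1-|z|}{1+|z|}$. Taking real parts gives

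$$
\frac{1-|z|}{1+|z|}\,\|E_++E_-\|_F^2\le\frac M{1-|z|^2}.
$$

Since $E_++E_-=R^{-*}A_0R^{-1}$, the claim follows. ∎

**Theorem 2.** *Let (1) be block bidiagonal and satisfy Assumption 1. Let $\alpha\in(0,1)$ and*

$$
\Lambda=\frac{8\alpha N^2\sqrt M}{(1-\alpha)^3}.
$$

*Every eigenvalue of $\mathcal P_\alpha^{-1}\mathcal Y\mathcal A$ lies within $\Lambda$ of $\{-1,1\}$. For $\delta\in(0,1)$, MINRES achieves $\|\hat{\mathbf r}_k\|_{\mathcal P_\alpha}\le\delta\|\hat{\mathbf r}_0\|_{\mathcal P_\alpha}$ as soon as*

$$
k\ge\big(4+6\log(2/\delta)\big)\max(1,\Lambda)^{4/3}.
$$

*Proof.* Define $r\in(0,1)$ by $r^N=(1+\alpha)/2$. Then

$$
V=\frac1{2\pi\mathbf i}\oint_{|z|=r}\frac{(1,z,\dots,z^{N-1})}{z^N-\alpha}\otimes A_0^{1/2}a(z)^{-1/2}\,dz .\tag{7}
$$

Indeed, $a(z)^{-1/2}$ is analytic in the unit disc, and for $\zeta^N=\alpha$ we have

$$
(1,z,\dots,z^{N-1})\,v_\zeta=\frac{z^N-\alpha}{\alpha(z-\zeta)}.
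$$

By Cauchy's formula and (4), both sides of (7) agree on every vector $v_\zeta\otimes x$.

Let $\|W\|_{(4)}=\|W^*W\|_F^{1/2}$ denote the Schatten 4-norm. On the contour, $|z^N-\alpha|\ge(1-\alpha)/2$. Also, $1-r\ge(1-r^N)/N=(1-\alpha)/(2N)$. Lemma 8 and (7) give

$$
\alpha\|V\|_{(4)}^2\le\frac{4\alpha N}{(1-\alpha)^2}\cdot\frac{\sqrt M}{1-r}\le\Lambda .
$$

By Lemma 2 and Hölder's inequality for Schatten norms,

$$
\|\mathcal G-\mathcal Y\|_F\le\Lambda,\qquad\|\mathcal G^{-1}\|_2\le1+2\Lambda .
$$

The first assertion now follows from Weyl's inequality.

Put $\bar\Lambda=\max(1,\Lambda)$, $j=\lfloor\bar\Lambda^{4/3}\rfloor$, $b_1=1/(3\bar\Lambda)$ and $b_2=2\bar\Lambda^{1/3}$. No eigenvalue of $\mathcal G$ has modulus below $b_1$. At most $j$ singular values of $\mathcal G-\mathcal Y$ exceed $\bar\Lambda^{1/3}$, so at most $j$ eigenvalues $\lambda_i$ of $\mathcal G$ have modulus above $b_2$.

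The polynomial $\prod_i(1-x^2/\lambda_i^2)$ vanishes at these eigenvalues and takes values in $[0,1]$ for $|x|\le b_2$. Multiplying it by the polynomial of Lemma 1 gives

$$
\|\hat{\mathbf r}_{2j+2l}\|_{\mathcal P_\alpha}\le2e^{-2lb_1/b_2}\|\hat{\mathbf r}_0\|_{\mathcal P_\alpha}=2e^{-l/(3\bar\Lambda^{4/3})}\|\hat{\mathbf r}_0\|_{\mathcal P_\alpha}.
$$

Take $l=\lceil3\bar\Lambda^{4/3}\log(2/\delta)\rceil$. ∎

Combining the two bounds identifies the critical exponents.

**Corollary 1.** *Consider the block bidiagonal systems that satisfy Assumption 1, preconditioned by $\mathcal P_\alpha$.*

(a) *Fix $\alpha\in(0,1)$ and a relative tolerance $\delta\in(0,1/5)$ in the norm $\|\cdot\|_{\mathcal P_\alpha}$. For each fixed $N$, the worst-case iteration number is $O(M^{2/3})$. For each $q<2/3$, there is a fixed $N$ for which it exceeds $M^q$ for all large $M$.*

(b) *Let $N=2\lceil\log^2M\rceil$ and $\alpha=M^{-\kappa}$, with $\kappa\ge0$ fixed and $M\to\infty$. If $\kappa>1/2$, all eigenvalues approach $\{-1,1\}$, uniformly over the class. If $\kappa<1/2$, there are systems in the class whose largest preconditioned eigenvalue tends to infinity.*

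*In both parts, the examples can be chosen with $A_0-|A_1|\succeq I$.*

*Proof.* The upper bounds follow from Theorem 2. For the lower bounds, observe that

$$
\phi\to\max_{|z|=1}\arg(1-\eta z)=\arcsin\eta\qquad\text{if }N\to\infty\text{ and }\alpha^{1/N}\to1 .
$$

In (a), we can thus choose $\eta$ and an even $N$ so that $\phi$ is arbitrarily close to $\pi/2$. Then $2\phi/(\pi+\phi)$ is arbitrarily close to $2/3$, and Theorem 1 applies.

In (b), choose $\eta$ and $\beta$ with $\kappa<2\beta<(\arcsin\eta)/\pi$. For large $M$, we have $\beta<\phi/(2\pi)$, and $\gamma$ is bounded away from zero. Apply Lemma 6 with $m=\lfloor M/2\rfloor$. Use Lemma 3 to make the pair real, pad it to size $M$ and rescale it. By Lemma 2, its spectrum contains a number at least $cM^{2\beta-\kappa}/\log^2M-1$, with $c>0$ independent of $M$. ∎

## 4 A square-root-free preconditioner

### 4.1 Derivation

We return to dense BLTT systems under Assumption 1, with $N=2n$ and $\alpha\in(0,1)$. If $N$ is odd, one can first append a time step, with $A_N=S_N=0$. This preserves Assumption 1 and the first $N$ blocks of the solution.

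Splitting the time interval in half gives

$$
\mathcal Y\mathcal A=\begin{bmatrix}\mathcal H&\mathcal B\\\mathcal B&0\end{bmatrix},\qquad\mathcal H=[A_{N+1-i-j}]_{i,j=1}^n,\qquad\mathcal B=[A_{n+1-i-j}]_{i,j=1}^n,
$$

where blocks with negative index are zero. Let $\mathcal H'$ be obtained from $\mathcal H$ by setting the blocks with $i+j\le n+1$ to zero. Then

$$
\mathcal B_\alpha=\mathcal B+\alpha\mathcal H'
$$

is the time-reversed block $\alpha$-circulant matrix with $n$ steps and blocks $A_0,\dots,A_{n-1}$. Define the weight

$$
X=\operatorname{blockdiag}(X_i)_{i=1}^n,\qquad X_i=A_0-\sum_{k=1}^{n-i}S_k\ \succeq\ c_0I+\sum_{k=n+1-i}^{N-1}S_k .\tag{8}
$$

For a parameter $t>0$, the new preconditioner is

$$
\mathcal Q=\mathcal W^{\rm T}\begin{bmatrix}tX&0\\0&t^{-1}X^{-1}\end{bmatrix}\mathcal W,\qquad\mathcal W=\begin{bmatrix}I&0\\\frac12\mathcal H&\mathcal B_\alpha\end{bmatrix}.\tag{9}
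$$

Building an SPD preconditioner from a block factorization of an indefinite matrix is a standard idea [5, 12]. The uniform estimates below come from the weight (8). For backward Euler, it is the discrete energy norm plus a final-time term, which also occurs in the parabolic norms of [3, 13].

### 4.2 Convergence analysis

A tilde denotes scaling by $X^{-1/2}$ on both sides, as in $\tilde{\mathcal B}=X^{-1/2}\mathcal BX^{-1/2}$.

**Lemma 9.** *The matrices $\tilde{\mathcal H}$, $\tilde{\mathcal H}'$ and $\tilde{\mathcal B}^{-1}$ have spectral norm at most $1$. Consequently, $\|\tilde{\mathcal B}_\alpha^{-1}\|_2\le1/(1-\alpha)$, and $\mathcal Q$ is SPD.*

*Proof.* By polarization, $-S_k\preceq A_k\preceq S_k$ implies

$$
|x^{\rm T}A_ky|\le\tfrac12\big(x^{\rm T}S_kx+y^{\rm T}S_ky\big).\tag{10}
$$

The $i$th block row and the $i$th block column of $\mathcal H$ contain only blocks $A_k$ with $k\ge n+1-i$, each at most once. Since $S_k\succeq0$, (8) and (10) give

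$$
|\mathbf x^{\rm T}\mathcal H\mathbf y|\le\tfrac12\big(\|\mathbf x\|_X^2+\|\mathbf y\|_X^2\big).
$$

Hence $\|\tilde{\mathcal H}\|_2\le1$. The same argument applies to $\mathcal H'$.

For $\mathbf x=(x_1;\dots;x_n)$, let $\mathbf x'=(x_n;\dots;x_1)$. By (10),

$$
(\mathbf x')^{\rm T}\mathcal B\mathbf x=\sum_{i\ge j}x_i^{\rm T}A_{i-j}x_j\ge\sum_ix_i^{\rm T}\Big(A_0-\frac12\sum_{k=1}^{i-1}S_k-\frac12\sum_{k=1}^{n-i}S_k\Big)x_i=\frac12\|\mathbf x'\|_X^2+\frac12\|\mathbf x\|_X^2 .
$$

The left-hand side is at most $\frac12\|\mathbf x'\|_X^2+\frac12\|\mathcal B\mathbf x\|_{X^{-1}}^2$. Thus $\|\mathbf x\|_X\le\|\mathcal B\mathbf x\|_{X^{-1}}$, which means $\|\tilde{\mathcal B}^{-1}\|_2\le1$. The smallest singular value of $\tilde{\mathcal B}_\alpha=\tilde{\mathcal B}+\alpha\tilde{\mathcal H}'$ is then at least $1-\alpha$. ∎

**Theorem 3.** *Let Assumption 1 hold, let $N$ be even, and let $\alpha\in(0,1)$ and $t>0$. Put $\delta=(1+1/t)\,\alpha/(1-\alpha)$. Then*

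$$
\Sigma(\mathcal Q^{-1}\mathcal Y\mathcal A)\subset[-1-\delta,-1+\delta]\cup[1-\delta,1+\delta].
$$

*If $\delta<1$, MINRES with preconditioner $\mathcal Q$ satisfies $\|\hat{\mathbf r}_k\|_{\mathcal Q}\le2\delta^{\lfloor k/2\rfloor}\|\hat{\mathbf r}_0\|_{\mathcal Q}$. If $t=1$ and $\alpha\le1/5$, then also*

$$
\|\mathbf u-\mathbf u_k\|_2\le\frac{12}{c_0}\,\delta^{\lfloor k/2\rfloor}\,\|\mathbf f-\mathcal A\mathbf u_0\|_2 .
$$

*Proof.* Let $\mathcal X=\operatorname{blockdiag}(X,X)$ and

$$
\mathcal L=\begin{bmatrix}t^{-1/2}I&0\\-\frac12t^{-1/2}\tilde{\mathcal B}_\alpha^{-1}\tilde{\mathcal H}&t^{1/2}\tilde{\mathcal B}_\alpha^{-1}\end{bmatrix}.
$$

Inverting (9) gives $\mathcal Q^{-1}=\mathcal X^{-1/2}\mathcal L\mathcal L^{\rm T}\mathcal X^{-1/2}$. Put

$$
E=\tilde{\mathcal B}_\alpha^{-1}\tilde{\mathcal B}-I=-\alpha\tilde{\mathcal B}_\alpha^{-1}\tilde{\mathcal H}'.
$$

Then $\mathcal Q^{-1}\mathcal Y\mathcal A$ is similar to

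$$
\mathcal L^{\rm T}\begin{bmatrix}\tilde{\mathcal H}&\tilde{\mathcal B}\\\tilde{\mathcal B}&0\end{bmatrix}\mathcal L=\begin{bmatrix}0&I\\I&0\end{bmatrix}+\begin{bmatrix}-\frac1{2t}(\tilde{\mathcal H}E+E^{\rm T}\tilde{\mathcal H})&E^{\rm T}\\E&0\end{bmatrix}.\tag{11}
$$

By Lemma 9, $\|E\|_2\le\alpha/(1-\alpha)$, so the last matrix in (11) has norm at most $\delta$. Weyl's inequality gives the inclusion, and Lemma 1 gives the residual bound.

Now let $t=1$ and $\alpha\le1/5$, so that $\delta\le1/2$. Lemma 9 gives $\|\mathcal L\|_2^2\le1+\frac54(1-\alpha)^{-2}<3$. Hence $\mathcal Q\succeq\mathcal X/3\succeq(c_0/3)I$. It follows that

$$
\|\mathbf u-\mathbf u_k\|_2\le\sqrt{3/c_0}\,\|\mathbf u-\mathbf u_k\|_{\mathcal Q}\le2\sqrt{3/c_0}\,\|\hat{\mathbf r}_k\|_{\mathcal Q},\qquad\|\hat{\mathbf r}_0\|_{\mathcal Q}\le\sqrt{3/c_0}\,\|\mathbf f-\mathcal A\mathbf u_0\|_2 .
$$

Together with the residual bound, this proves the last claim. ∎

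The constant in Theorem 3 is optimal in the following sense. Call an SPD matrix $\mathcal P$ an *absolute value* of a symmetric matrix $\mathcal K$ if $(\mathcal P^{-1}\mathcal K)^2=I$. By the proof of Lemma 2, $\mathcal P_\alpha$ is an absolute value of $\mathcal K_1=\mathcal Y\mathcal C_\alpha$. By (11) with $\mathcal B$ replaced by $\mathcal B_\alpha$, the matrix $\mathcal Q$ is an absolute value of

$$
\mathcal K_2=\begin{bmatrix}\mathcal H&\mathcal B_\alpha\\\mathcal B_\alpha&0\end{bmatrix}.
$$

**Proposition 1.** *Let $N=2n\ge4$, $\alpha\in(0,1)$, $M=1$ and $a(z)=1-\theta z$ with $0<\theta<1$. For every absolute value $\mathcal P$ of $\mathcal K_1$ or of $\mathcal K_2$, the matrix $\mathcal P^{-1}\mathcal Y\mathcal A$ has an eigenvalue of modulus at least $1/(1-\alpha\theta^N)$. Hence no choice of these absolute values guarantees a cluster radius below $\alpha/(1-\alpha)$ under Assumption 1.*

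*Proof.* The matrix $\mathcal K_1^{-1}\mathcal Y\mathcal A=\mathcal C_\alpha^{-1}\mathcal A$ is a rank-one perturbation of the identity. Its determinant $1/(1-\alpha\theta^N)$ is therefore one of its eigenvalues. The matrix $\mathcal K_2^{-1}\mathcal Y\mathcal A$ is block triangular with diagonal blocks $\mathcal B_\alpha^{-1}\mathcal B$. By the same argument, it has the larger eigenvalue $1/(1-\alpha\theta^n)$.

If $\mathcal P$ is an absolute value of $\mathcal K_i$, then $\mathcal P^{1/2}\mathcal K_i^{-1}\mathcal P^{1/2}$ is orthogonal. With $\rho$ denoting the spectral radius, we obtain

$$
\rho(\mathcal K_i^{-1}\mathcal Y\mathcal A)\le\|\mathcal P^{1/2}\mathcal K_i^{-1}\mathcal Y\mathcal A\mathcal P^{-1/2}\|_2=\|\mathcal P^{-1/2}\mathcal Y\mathcal A\mathcal P^{-1/2}\|_2=\rho(\mathcal P^{-1}\mathcal Y\mathcal A).
$$

The last assertion follows by letting $\theta\uparrow1$. ∎

### 4.3 Implementation

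The product $(\mathbf x_1;\mathbf x_2)=\mathcal Q^{-1}(\mathbf y_1;\mathbf y_2)$ takes three steps.

**Step 1:** Solve $\mathcal B_\alpha\mathbf g=\mathbf y_2$.

**Step 2:** Solve $tX\mathbf x_1=\mathbf y_1-\frac12\mathcal H\mathbf g$.

**Step 3:** Solve $\mathcal B_\alpha\mathbf x_2=tX\mathbf g-\frac12\mathcal H\mathbf x_1$.

After scaled fast Fourier transforms in time, Steps 1 and 3 each consist of $N/2$ independent spatial systems with matrices $\sum_{k<n}z^kA_k$, $z^n=\alpha$. Step 2 consists of $N/2$ independent SPD systems. Products with $\mathcal H$ are block convolutions. No spatial diagonalization is needed.

If $A_k\preceq0$ for $k\ge1$, one can take $S_k=-A_k$, so that the $X_i$ are partial sums of the blocks. This covers the backward Euler and L1 schemes, including those with a mass matrix and a spatially variable diffusion coefficient.

## 5 Conclusions

The convergence theorem of [7] does not extend to noncommuting blocks with a fixed $\alpha$. For diagonally dominant block bidiagonal systems and fixed $\alpha<1$, the smallest exponent of $M$ that bounds the ABAC iteration number for every fixed $N$ is $2/3$. We have not determined the exact exponent for each individual $N$, nor the worst case over dense BLTT systems.

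The limitation comes from the matrix square root. For symmetric blocks and even $N$, diagonal dominance alone gives the preconditioner (9) a cluster radius independent of $M$, $N$ and the blocks. This radius is within a factor $1+1/t$ of the best possible worst-case radius for absolute values of either $\alpha$-circulant approximation.
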